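# Label Noise Pins the Breakpoints of a Simple Neural Network

Claude

*Autonomous unpublished manuscript*

## Abstract

For the $L_2$ loss, sufficiently resolved critical points of a shallow ReLU network in one dimension equidistribute their breakpoints and approximate smooth convex targets at the optimal rate. We determine how far this extends to the empirical loss. The target is $C^4$ with positive second derivative, the $n$ samples are equispaced, and the labels carry i.i.d. centered noise with fixed positive variance and an exponential moment. The networks have $m$ linear pieces, none shorter than $n^{-1/3}$.

With high probability, for all $2\le m\le n^{1/5}/\log^2 n$, the best such strict local minimum has $L_2$ error of order $m^{-2}$, and the worst has error of order $m^{-2}+n^{-4/13}$. In this range, order $m^{13/2}$ samples are necessary and sufficient for all such critical points to be equidistributed, although about $m^5$ samples suffice for estimation. The unfavourable minima have positive outer weights, well separated breakpoints and a fine grid.

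## 1 Introduction

This paper studies the loss landscape of a basic regression problem: fit a shallow ReLU network $f_\theta$ with $m$ linear pieces to $n$ noisy values of a convex function $f$ of one variable. We begin with what is known for infinite and for finite $n$.

**Population Landscape** Population losses can have suboptimal local minima (Safran & Shamir, 2018), even at arbitrarily large width (Zimmermann et al., 2026; Huang et al., 2026). Smooth univariate targets with $f''>0$ behave much better. Their best approximation by free knot linear splines is unique for large $m$ (Barrow et al., 1978). Welper (2024) shows that every critical point with a sufficiently fine grid satisfies

$$\|f''\|_{L_{2/5}(I_r)}\sim\|f''\|_{L_{2/5}(I_s)},\qquad \|f_\theta-f\|_{L_2}\lesssim m^{-2}\|f''\|_{L_{2/5}},\tag{1}$$

where the $I_r$ are the intervals between breakpoints. That paper expects classical statistical arguments to give similar behaviour for empirical losses with many samples. We examine this expectation in the presence of label noise.

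(Q1) How many samples are needed for equidistribution of all critical points?

**Empirical Landscape** For smooth losses, Mei et al. (2018) match empirical and population critical points by uniform convergence of gradients and Hessians. Empirical ReLU losses are not smooth, and sampling can create new local minima (Jin et al., 2018). For univariate networks, Holzmüller & Steinwart (2022) show that gradient descent can be inconsistent. Qiao et al. (2024) obtain nearly the usual rate $n^{-2/5}$ at stable minima, provided that their training loss is small enough.

(Q2) Which statistical rate follows from local optimality alone?

**New Contributions** We answer both questions for $f\in C^4[0,1]$ with $f''>0$, equispaced samples, and i.i.d. centered noise with fixed positive variance and an exponential moment. We consider networks whose pieces have length at least $n^{-1/3}$. The following hold with high probability.

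1. All such critical points have error $O(m^{-2}+n^{-4/13})$. They are equidistributed if $n\ge Cm^{13/2}$.
2. For every $2\le m\le n^{1/5}/\log^2n$, some strict local minimum has only $O(n^{2/13})$ breakpoints in the left half of the domain. Hence both exponents in the first statement are sharp, without logarithmic gaps.

At the largest of these widths, the best local minimum has error of order $n^{-2/5}\log^4n$ and the worst has error of order $n^{-4/13}$. We are not aware of an earlier sharp rate for the worst local minimum in this model.

**Pinning** The mechanism is known in physics as collective pinning of an elastic chain by weak disorder. The scaling heuristic in Section 4 is that of Fukuyama & Lee (1978) and Larkin & Ovchinnikov (1979). Rigorous pinning results for interface models use stationary barriers (Dirr et al., 2011). Dondl et al. (2020) build barriers in a mean zero medium by selecting favourable sites. We borrow both the barrier and the selection idea. Our problem has no exact comparison principle and its breakpoints can collide, so a further argument is needed to obtain a local minimum from a barrier.

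**Notations** We write $\lambda=\log n$ and $g=f''$. The constants $c,C$, and those in $\lesssim$, $\sim$ and $O(\cdot)$, may depend on $f$, the noise distribution and the number $\rho$ in Theorem 3.2. They never depend on $m$ or $n$. Throughout, $n$ is sufficiently large.

## 2 Regression By Piecewise Linear Functions

On an interval $I$, every affine $p$ satisfies $\|f-p\|_{L_2(I)}^2\gtrsim|I|^5$. To see this, test against the second Legendre polynomial on $I$ and integrate by parts twice. Jensen's inequality then gives

$$\|f-u\|_{L_2(0,1)}\gtrsim j^{-2}\quad\text{if $u$ has at most $j$ affine pieces on }[0,\tfrac12].\tag{2}$$

Thus no network with $m$ pieces beats the order $m^{-2}$. On a fixed quasi-uniform grid, least squares has error of order $m^{-2}+\sqrt{m/n}$. Noise is therefore harmless for estimation once $n\gtrsim m^5$, and $m\sim n^{1/5}$ gives the rate $n^{-2/5}$.

## 3 Main Results

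**Setup** Let $f\in C^4[0,1]$ with $f''>0$ on $[0,1]$, and let

$$x_i=\frac{i-1/2}{n},\qquad y_i=f(x_i)+\xi_i,\qquad 1\le i\le n.$$

The $\xi_i$ are i.i.d. from a fixed distribution with mean zero, positive variance and $\mathbb Ee^{t|\xi_i|}<\infty$ for some $t>0$. With $\langle u,v\rangle=\frac1n\sum_iu(x_i)v(x_i)$, the network, residual and loss are

$$f_\theta(x)=v_0+v_1x+\sum_{r=1}^{m-1}w_r\sigma(x-b_r),\qquad\kappa=y-f_\theta,\qquad\ell=\tfrac12\langle\kappa,\kappa\rangle,$$

where $\sigma$ is the ReLU and $m\ge2$.

The loss has kinks where a breakpoint meets a sample. Let $\dot\sigma_r$ equal $0$ left of $b_r$, $1$ right of $b_r$, and some number in $[0,1]$ at $b_r$. We call $\theta$ *critical* if

$$\langle\kappa,1\rangle=\langle\kappa,x\rangle=\langle\kappa,\sigma(\cdot-b_r)\rangle=0\quad\text{for all }r,\tag{3}$$

and the values $\dot\sigma_r(b_r)$ can be chosen so that

$$w_r\nu_r=0,\qquad\text{where }\nu_r:=\langle\kappa,\dot\sigma_r\rangle.\tag{4}$$

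The right and left derivatives of $\ell$ in $b_r$ are $w_r\nu_r$ with $\dot\sigma_r(b_r)=0$ and $1$, respectively. Hence every local minimum is critical.

**Separation** A narrow network can be written as a wide one by duplicating neurons, so error bounds in terms of $m$ need a nondegeneracy condition. Order the breakpoints and put

$$b_0=0,\qquad b_m=1,\qquad I_r=[b_{r-1},b_r],\qquad h_r=b_r-b_{r-1}.$$

We call $\theta$ *separated* if all $w_r\ne0$ and all $h_r\ge n^{-1/3}$. This length is far below the statistically optimal grid size $n^{-1/5}$.

**Equidistribution** The first theorem gives the part of (1) that survives sampling.

**Theorem 3.1.** *With probability at least $1-n^{-2}$, every separated critical point, for every $m$, satisfies*

$$\max_rh_r\lesssim m^{-1}+n^{-2/13},\qquad\|f_\theta-f\|_{L_\infty}\lesssim m^{-2}+n^{-4/13}.$$

*If $n\ge Cm^{13/2}$ with $C$ sufficiently large, it also satisfies*

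$$\max_{r,s}\left|\log\frac{\|f''\|_{L_{2/5}(I_r)}}{\|f''\|_{L_{2/5}(I_s)}}\right|\lesssim\frac1m+\left(\frac{m^{13/2}}n\right)^{4/9}.$$

**Unfavourable Minima** The matching lower bound is our main construction.

**Theorem 3.2.** *Fix $0<\rho<1$. With probability at least $1-n^{-2}$, for every $2\le m\le n^{1/5}/\log^2n$ the loss has a strict local minimum with all $w_r>0$, all $h_r\gtrsim1/m$, and*

$$\#\{r\ge1:b_r\le\rho\}\lesssim n^{2/13}.$$

**Approximation** The best and worst errors are now determined up to constants.

**Theorem 3.3.** *Let $\mathcal M_m$ be the set of separated strict local minima with $m$ pieces. With probability at least $1-n^{-2}$, for every $2\le m\le n^{1/5}/\log^2n$,*

$$\inf_{\theta\in\mathcal M_m}\|f_\theta-f\|_{L_2}\sim m^{-2},\qquad\sup_{\theta\in\mathcal M_m}\|f_\theta-f\|_{L_2}\sim m^{-2}+n^{-4/13}.$$

**Discussion** *Sample size:* The minima of Theorem 3.2 have $\max h_r/\min h_r\gtrsim mn^{-2/13}$. In its range of widths, equidistribution therefore fails by an unbounded factor whenever $m^{13/2}/n\to\infty$.

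*Resolution:* For $m\ge n^{2/13}$, these minima have $\max h_r\lesssim n^{-2/13}$ by Theorem 3.1. They thus satisfy the resolution assumption (13) of Welper (2024), with $p=q=\infty$. They occur even for $f(x)=x^2$.

*Architecture:* Two neurons with breakpoints left of the domain can replace $v_0+v_1x$. Our minima then become local minima, no longer strict, of the network without affine term used in that paper.

*Training:* The theorems describe the landscape. They do not say which minimum gradient descent reaches from a given initialization.

## 4 Proof Idea

This section is heuristic. Complete proofs are in Appendix A.

1. *Balance:* At a critical point, each piece is a local least squares line and neighbouring lines meet at their common breakpoint. On a grid of size $h\sim1/m$, noise perturbs this balance by the relative amount $\epsilon=(nh^5)^{-1/2}$. Adding the perturbations as a random walk suggests the threshold $n\sim m^6$. Adding their absolute values suggests $n\sim m^7$.

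2. *Block length:* The grid itself depends on the noise. Over $q$ intervals, the grid size changes by the fraction $\epsilon q^{1/2}$, and the breakpoints shift by $\epsilon q^{3/2}$ intervals. They meet new perturbations once this shift is of order one, that is, for $q=(nh^5)^{1/3}$.

3. *Selection:* In each block of $q$ intervals we choose the better of two grids. This shrinks the grid size by a fraction of order $1/q$ on average. The total effect is $m/q^2\sim(m^{13/2}/n)^{2/3}$, which gives the threshold. Chaining shows that no other choice moves the threshold.

4. *Existence:* The selected grid is a barrier that pushes breakpoints to the right. We minimize the loss over convex networks on its right side. Moving one neuron from a short interval to a long one excludes collisions, and then no constraint is active.

# A Proof of the Main Results

Section A.1 derives the balance conditions, and Section A.2 proves Theorem 3.1. Section A.3 constructs the barrier, and Section A.4 proves Theorems 3.2 and 3.3. The probability results we cite are stated in Section B.1.

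## A.1 Critical Points

After rescaling, the noise has variance one. By the strong approximation in Section B.1 and Gaussian tail bounds, there are a Brownian motion $W$ and an event $\mathcal G$ of probability at least $1-n^{-3}$ on which, for all $x,x'\in[0,1]$,

$$\Big|\frac1n\sum_{x_i\le x}\xi_i-\frac{W(x)}{\sqrt n}\Big|\lesssim\frac\lambda n,\qquad|W(x)-W(x')|\lesssim\sqrt{\lambda(|x-x'|+1/n)}.\tag{5}$$

In particular $|y_i|\lesssim\lambda$. We work on $\mathcal G$, except in Lemmas A.3–A.5, which concern Brownian motion alone.

Integrals of piecewise affine functions against $dW$ are defined pathwise, through integration by parts. Put

$$N(h)=\sqrt{\frac\lambda{nh}}+\frac\lambda{nh}.$$

The function $N(h)$ decreases and $hN(h)$ increases. Suppose $\phi$ is continuous with at most two affine pieces on an interval $I$ of length $h$. Summation by parts gives

$$\langle\xi,\phi1_I\rangle=\frac1{\sqrt n}\int_I\phi\,dW+O\Big(\|\phi\|_\infty\frac\lambda n\Big)=O\big(\|\phi\|_\infty hN(h)\big).\tag{6}$$

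Samples at the endpoints of $I$ may carry any weight in $[0,1]$.

For $I=[a,b]$ and $u=(x-a)/h$, define

$$K_I^+(x)=\frac{6u-2}h,\qquad K_I^-(x)=\frac{4-6u}h.$$

Integration against these kernels evaluates an affine function at $b$ and at $a$, respectively. Let $\Pi_I$ be the $L_2(I)$ projection onto affine functions. By Taylor's formula, the values of $f-\Pi_If$ at $b$ and $a$ are

$$d^+(I)=h^2\int_0^1u^2(1-u)g(a+hu)\,du,\qquad d^-(I)=h^2\int_0^1u(1-u)^2g(a+hu)\,du.\tag{7}$$

These are the quantities balanced in Lemma A.3 of Welper (2024). Both are of order $h^2$. Their noisy versions are

$$e^\pm(I)=d^\pm(I)-\frac1{\sqrt n}\int_IK_I^\pm\,dW=d^\pm(I)+O(N(h)).$$

Write $e=f-f_\theta$ and $\nu_0=\nu_m=0$.

**Lemma A.1.** *Suppose that $0<b_1<\dots<b_{m-1}<1$, that (3) holds, and that $\|f_\theta\|_\infty\lesssim\lambda$. Then*

$$\begin{aligned}e(b_r)&=e^+(I_r)-\frac{2\nu_{r-1}+4\nu_r}{h_r}+O\Big(\frac\lambda{nh_r}\Big),\\ e(b_{r-1})&=e^-(I_r)+\frac{4\nu_{r-1}+2\nu_r}{h_r}+O\Big(\frac\lambda{nh_r}\Big).\end{aligned}\tag{8}$$

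*If also $|\nu_{r-1}|+|\nu_r|\lesssim h_rN(h_r)$, then*

$$\|f_\theta-\Pi_{I_r}f\|_{L_\infty(I_r)}\lesssim N(h_r),\qquad\|e\|_{L_\infty(I_r)}\lesssim h_r^2+N(h_r).\tag{9}$$

*Separated critical points satisfy all these hypotheses, with $\nu_r=0$.*

*Proof.* For affine $p$ we have $p\dot\sigma_r=p(b_r)\dot\sigma_r+p'\sigma(\cdot-b_r)$. With $\dot\sigma_0=1$ and $\dot\sigma_m=0$, condition (3) gives

$$\langle\kappa,p(\dot\sigma_{r-1}-\dot\sigma_r)\rangle=p(b_{r-1})\nu_{r-1}-p(b_r)\nu_r.\tag{10}$$

By (6) and a Riemann sum estimate, the left side is

$$\int_{I_r}ep\,dx+n^{-1/2}\int_{I_r}p\,dW+O\big(\|p\|_{L_\infty(I_r)}\lambda/n\big).$$

Taking $p=K_{I_r}^\pm$ proves (8). These identities bound the affine function $f_\theta-\Pi_{I_r}f$ at both endpoints, which proves (9).

At a separated critical point, (4) gives $\nu_r=0$. By (10), $f_\theta|_{I_r}$ is then a weighted least squares line, with weight one on at least $n^{2/3}-1$ equispaced interior samples. It is therefore $O(\max|y_i|)=O(\lambda)$. ∎

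The next lemma replaces a comparison principle.

**Lemma A.2.** *Let $I\subset I'\subset[0,1]$ have the same left endpoint and lengths $1/n\le h\le h'$. Then*

$$d^-(I')\ge d^-(I)+c(h'^2-h^2),\qquad e^-(I')\ge e^-(I)-\frac{C\lambda}{nh^3}.$$

*The same holds for $d^+$ and $e^+$ if the right endpoints agree.*

*Proof.* The kernel in $d^-(I)=\int_a^1(x-a)(1-\frac{x-a}h)_+^2g(x)\,dx$ increases with $h$ and has integral $h^2/12$. This gives the first inequality.

Let $s=h'-h$. We have

$$\int_IK_I^-\,dW=\frac1h\Big(6\int_0^1W(a+hu)\,du-4W(a)-2W(a+h)\Big).$$

By (5), the bracket is $O(\sqrt{\lambda h})$, and it changes by $O(\sqrt{\lambda(s+1/n)})$ when $h$ is replaced by $h'$. Hence

$$e^-(I')-e^-(I)\ge chs-\frac Ch\sqrt{\frac{\lambda(s+1/n)}n}\ge-\frac{C\lambda}{nh^3}.$$

The other case follows by reflection. ∎

## A.2 Equidistribution

Put $z_r=\int_{I_r}g^{2/5}$. With $g$ and $g'$ evaluated at the midpoint of $I_r$, formula (7) gives $d^\pm(I_r)=\frac{h_r^2}{12}(g\pm\frac{h_r}{10}g'+O(h_r^2))$. Consequently,

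$$12d^+(I_r)=z_r^2g(b_r)^{1/5}\exp(O(h_r^2)),\qquad12d^-(I_r)=z_r^2g(b_{r-1})^{1/5}\exp(O(h_r^2)).$$

Consider a separated critical point with $h_r,h_{r+1}\ge n^{-2/13}$. Taking logarithms of the two expressions for $e(b_r)$ in (8) yields

$$2\log\frac{z_{r+1}}{z_r}=Z_r+O\Big(\sum_{i=r}^{r+1}\Big(h_i^2+\frac\lambda{nh_i^5}\Big)\Big),\tag{11}$$

where

$$Z_r=\frac1{\sqrt n}\left(\frac{\int_{I_{r+1}}K^-_{I_{r+1}}dW}{d^-(I_{r+1})}-\frac{\int_{I_r}K^+_{I_r}dW}{d^+(I_r)}\right).$$

We bound sums of the $Z_r$ uniformly over grids of a given regularity. Fix $\Lambda\ge2$. For integers $1\le L\le n^{2/13}$ and $1\le A\le n$, put

$$q=(n/L^5)^{1/3},\qquad H=Aq^{-3/2}.$$

Let $\mathcal T(L,A)$ consist of all sequences $0\le t_0<\dots<t_M\le L$ whose increments $k_r=t_r-t_{r-1}$ lie in $[1/\Lambda,1]$ and satisfy

$$\sum_{r=1}^{M-l}|k_{r+l}-k_r|\le LH\sqrt l\qquad\text{for }1\le l\le\lceil q\rceil.\tag{12}$$

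For such a sequence, define $Z_r$ using the intervals $[t_{r-1}/L,t_r/L]$.

**Lemma A.3.** *With probability at least $1-n^{-3}$, the following holds for all $L$, $A$ and $t\in\mathcal T(L,A)$. If $\mathcal B_1,\dots,\mathcal B_J\subset\{1,\dots,M-1\}$ are consecutive disjoint integer intervals of equal length, then*

$$\sum_{j=1}^J\Big|\sum_{r\in\mathcal B_j}Z_r\Big|\le C_\Lambda\Big(A^{1/3}Lq^{-2}+q^{-3/2}\sqrt{L(J+\lambda)}\Big).$$

*Proof.* Constants may depend on $\Lambda$. Fix $L$, $A$, $M$, the blocks, and one sign for each block. The signed sum equals $q^{-3/2}G_t$, where

$$G_t=\int_0^L\Phi_t\,dB,\qquad B(y)=\sqrt L\,W(y/L).$$

The function $\Phi_t$ vanishes outside $[t_0,t_M]$ and is affine on each $[t_{r-1},t_r]$. Its endpoint values there are bounded Lipschitz functions of $(t_{r-1},t_r)$. Thus

$$\mathbb EG_t^2\lesssim L,\qquad\mathbb E(G_t-G_{t'})^2\lesssim\|\Phi_t-\Phi_{t'}\|_{L_1}\lesssim\|t-t'\|_{\ell_1}.$$

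Dudley's inequality and the covering bound of Lemma B.1, with $\eta=v^2$, give

$$\mathbb E\sup_tG_t\lesssim\sqrt L\int_0^1\sqrt{\log(n/v^2)+LH^{2/3}v^{-4/3}}\,dv\lesssim\sqrt{L\lambda}+LH^{1/3}.$$

By Gaussian concentration, the supremum exceeds its mean by $C\sqrt{L(J+\lambda)}$ with probability at most $2^{-J}n^{-9}$. Sum over the $2^J$ signs and the at most $n^6$ choices of the other parameters. ∎

*Proof of Theorem 3.1.* We first compare neighbours. Suppose $h_r\ge n^{-2/13}$ and $I_s$ is adjacent to $I_r$. At their common endpoint, (9) gives $h_r^2\lesssim h_s^2+N(n^{-1/3})$. Since $N(n^{-1/3})=o(n^{-4/13})$, we obtain

$$h_s\ge c_1h_r.\tag{13}$$

Assume now that $\max h_r\ge C_0n^{-2/13}$. We will choose $\Lambda$ first and then $C_0\ge\Lambda$. Put

$$L=\lfloor1/\max h_r\rfloor,\qquad\beta=q^2/L=(n/L^{13/2})^{2/3}\ge C_0^{13/3}.$$

Note that $q\ge n^{1/13}\ge\lambda^3$. Take a maximal run of consecutive intervals of length at least $1/(\Lambda L)$ that contains a longest interval. Rescale it by $L$, and let $A$ be the least positive integer for which (12) holds. The left side of (12) is at most $2L$, so $A\le\lceil2q^{3/2}\rceil\le n$.

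*Criticality bounds $A$.* Since $\lambda q^{-3}\le1/L$ and $\log g$ is Lipschitz, (11) gives

$$|k_{r+l}-k_r|\le\Big|\log\frac{k_{r+l}}{k_r}\Big|\le\Big|\sum_{i=r}^{r+l-1}Z_i\Big|+\frac{C_\Lambda l}L.$$

Sum over $r$, and apply Lemma A.3 to each residue class modulo $l$, with $J\le\Lambda L/l$. For $l\le\lceil q\rceil$ this yields

$$\frac{\sum_r|k_{r+l}-k_r|}{Lq^{-3/2}\sqrt l}\le C_\Lambda\Big(A^{1/3}+1+\sqrt{q\lambda/L}+\beta\Big)\le C_\Lambda(A^{1/3}+\beta).$$

Minimality of $A$ gives $A\le1+C_\Lambda(A^{1/3}+\beta)$, and hence $A\le C_\Lambda\beta$.

*The run is the whole grid.* Apply Lemma A.3 with $J=1$ and sum (11). We have $\sum h_r^2\le1/L$. We also have $\sqrt{L\lambda/q^3}\le\beta^{-2/3}$, because $\beta\le q^2$ and $q\ge\lambda^3$. Thus, within the run,

$$|\log(z_r/z_s)|\le C_\Lambda\beta^{-2/3}+C/L,\tag{14}$$

where the last constant is independent of $\Lambda$.

If $C_\Lambda\beta^{-2/3}\le1$, comparison with the longest interval shows that all intervals in the run have length at least $c_2/L$, with $c_2$ independent of $\Lambda$. Choose $\Lambda\ge1/(c_1c_2)$, and then $C_0$ so large that $C_\Lambda\beta^{-2/3}\le1$. By (13), any neighbour of the run would belong to it. The run is therefore the whole grid, and $h_r\sim1/L\sim1/m$.

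We have shown that either $\max h_r<C_0n^{-2/13}$ or $\max h_r\lesssim1/m$. The error bound follows from (9). If $n\ge(C_0m)^{13/2}$, then $\max h_r\ge1/m\ge C_0n^{-2/13}$, and (14) is the claimed equidistribution. ∎

## A.3 Construction of a Barrier

Let $\bar m=\lfloor n^{1/5}/\lambda^2\rfloor$. A *barrier* is a sequence $0=a_0<\dots<a_{\bar m}\le(1+\rho)/2$ with gaps $k_r=a_r-a_{r-1}\ge\lambda n^{-1/5}$ such that

$$e^-([a_r,a_{r+1}])\ge e^+([a_{r-1},a_r])+\frac{\lambda^2}{n\min(k_r,k_{r+1})^3}\qquad\text{for }1\le r<\bar m.\tag{15}$$

Without noise, (15) would prevent the gaps from shrinking by more than a constant factor. The next lemma shows that noise lets them shrink on average. It treats one block, rescaled to grid size one.

**Lemma A.4.** *There are absolute constants $\gamma,c_0>0$ with the following property. Let $\lambda^3\le q\le n$ and let $B$ be a Brownian motion. Let $D^\pm(s,t)$ be deterministic continuous functions on $0\le s\le q$, $\frac12\le t-s\le2$, with*

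$$|D^--(t-s)^2|\le\gamma/q,\qquad|D^+-D^-|\le\gamma/q^2.$$

*Put $E^\pm(s,t)=D^\pm(s,t)-q^{-3/2}\int_s^tK^\pm_{[s,t]}\,dB$.*

*Then there are a stopping time $T\in[q/2,q]$, points $0=\tau_0<\dots<\tau_M=T$ with gaps in $[\frac12,2]$, and a random variable $X$, all determined by $B$ up to time $T$, such that $|X|\le C\sqrt\lambda$ and $\mathbb EX\le-c_0$. With probability at least $1-n^{-6}$,*

$$\begin{aligned}E^-(\tau_0,\tau_1)&\ge1,\\E^-(\tau_r,\tau_{r+1})&=E^+(\tau_{r-1},\tau_r)+\gamma/q^2\qquad(1\le r<M),\\1+X/q&=E^+(\tau_{M-1},\tau_M)+\gamma/q^2.\end{aligned}$$

*Proof.* All constants in this proof are absolute. Terms that tend to zero with $n$ are absorbed in $O(\gamma)$.

*Step 1: Two grids.* For $j\in\{0,1\}$, start from $\tau_0^j=0$ and $p_0^j=1+2j/q$. While $\tau_r^j\le q$, let $\tau_{r+1}^j$ be the first $t\in[\tau_r^j+\frac12,\tau_r^j+2]$ with $E^-(\tau_r^j,t)\ge p_r^j$. If there is none, take the right endpoint. Set

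$$p_{r+1}^j=E^+(\tau_r^j,\tau_{r+1}^j)+\gamma/q^2.$$

The $\tau_r^j$ are stopping times. Hence the sawtooth function $\chi^j(y)=6-12(y-\tau_r^j)$ for $y\in(\tau_r^j,\tau_{r+1}^j]$ is bounded and predictable. For $0\le s\le1$, define the martingales

$$Y^j(s)=q^{-1/2}\int_0^{qs}\chi^j\,dB,\qquad\Delta=\tfrac12(Y^1-Y^0).$$

Their quadratic variations are bounded by a constant. Let $\mathcal E$ be the event that both $|Y^j|\le C\sqrt\lambda$, and that $B$ oscillates by at most $C\sqrt\lambda$ on each interval of length two in $[0,q+2]$. For large $C$ we have $\mathbb P(\mathcal E)\ge1-n^{-6}$.

*Step 2: Their evolution.* On $\mathcal E$, as long as $\tau_r^j\le q$, we claim that

$$\big|q(p_r^j-1)-2j-Y^j(\tau_r^j/q)\big|\le3\gamma r/q.\tag{16}$$

This is clear for $r=0$. Assume it for $r$ and omit $j$. Since $r\le2q$, we have $p_r=1+O(\sqrt\lambda/q)$. Moreover $E^-(\tau_r,t)=(t-\tau_r)^2+O(\gamma/q)$. It follows that

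$$E^-(\tau_r,\tau_{r+1})=p_r,\qquad\tau_{r+1}-\tau_r=1+\tfrac12(p_r-1)+O(\gamma/q).\tag{17}$$

On this interval, $K^--K^+$ differs from $\chi$ by an affine function of size $O(\sqrt\lambda/q)$. Therefore

$$\Big|p_{r+1}-p_r-q^{-3/2}\int_{\tau_r}^{\tau_{r+1}}\chi\,dB\Big|\le2\gamma q^{-2}+C\lambda q^{-5/2}\le3\gamma q^{-2},$$

which proves (16) for $r+1$.

By (17), $\tau_r^j=r+O(\sqrt\lambda)$. Over $O(\sqrt\lambda)$ consecutive intervals, $Y^j$ changes by $O(\lambda/\sqrt q)=o(1)$. We may thus replace $Y^j(\tau_r^j/q)$ by $Y^j(r/q)$ in (16), at the cost of $o(1)$. Summing (17) gives

$$U_r:=\tau_r^1-\tau_r^0=\frac1q\sum_{i<r}\big(1+\Delta(i/q)\big)+O(\gamma)\qquad\text{for }r\le3q/4.\tag{18}$$

*Step 3: The grid that starts higher can end lower.* Suppose that $\mathcal E$ holds and that

$$|\Delta|\le\tfrac1{10}\text{ on }[0,\tfrac12],\qquad|\Delta-\Delta(\tfrac12)|<2\text{ on }[\tfrac12,\tfrac{11}{20}].\tag{19}$$

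For small $\gamma$, (18) then gives $U_r\in[\frac14,\frac34]$ for $q/2\le r\le11q/20$. The disjoint intervals $(\tau_r^1,\tau_{r+1}^0]$ have length at least $1/5$, and on them $\chi^1-\chi^0=12U_r\ge3$. All but $O(\sqrt\lambda)$ of them lie in $[q/2,11q/20]$. Hence $\Delta$ has quadratic variation at least $1/50$ on $[\frac12,\frac{11}{20}]$.

Let $S$ be the first $s\in[\frac12,\frac{11}{20}]$ with $|\Delta(s)-\Delta(\frac12)|=2$, or $S=\frac{11}{20}$ if there is none. Put $j^*=1$ if $\Delta(S)\le-3/2$, and $j^*=0$ otherwise.

The martingale $\Delta$ is a time-changed Brownian motion with bounded clock. The first condition in (19) therefore has probability bounded below. Conditionally on the past at time $1/2$, write $\Delta-\Delta(\frac12)$ as a time change of another Brownian motion. With a fixed positive probability, that motion reaches $-2$ before reaching $2$ and before time $1/50$.

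If both events and $\mathcal E$ occur, the quadratic variation bound rules out the second condition in (19). The exit is then at $-2$, so $j^*=1$. Thus $\mathbb P(j^*=1)\ge2c_0$ for a constant $c_0>0$ independent of $\gamma$.

*Step 4: Selection.* Use grid $j^*$, and let $T=\tau_M^{j^*}$ be its first point at or after $qS$. This is a stopping time. Let $X$ be $q(p_M^{j^*}-1)$ truncated at $\pm C\sqrt\lambda$, with $C$ so large that truncation is inactive on $\mathcal E$. On $\mathcal E$, the three required relations follow from (17), and (16) gives

$$X=Y^0(S)+2j^*(1+\Delta(S))+O(\gamma)\le Y^0(S)-j^*+O(\gamma).$$

Optional stopping gives $\mathbb EY^0(S)=0$. The complement of $\mathcal E$ contributes $o(1)$ by Cauchy–Schwarz. Hence $\mathbb EX\le-2c_0+O(\gamma)\le-c_0$ for small $\gamma$. ∎

**Lemma A.5.** *With probability at least $1-n^{-3}$, there is a barrier with $O(n^{2/13})$ points in $[0,\rho]$.*

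*Proof.* Extend $g$ constantly beyond $1$, and define $d^\pm$ there by (7). We concatenate $n$ blocks. Block $i$ starts at a stopping time $T_i$, with $T_0=0$, and has a parameter $Q_i$ known at that time. Put

$$P_i=(Q_i^3/n)^{2/5},\qquad s_i=(12P_i/g(T_i))^{1/2},\qquad q_i=(ns_iP_i^2)^{1/3}.$$

Then $q_i\sim Q_i$, and the grid size of the block is $s_i\sim(Q_i^3/n)^{1/5}$. We will keep $C_1\lambda^3\le Q_i\le2\varepsilon n^{1/13}$, with $C_1$ large and $\varepsilon$ small.

*One block.* Set

$$B(y)=\frac{W(T_i+s_iy)-W(T_i)}{\sqrt{s_i}},\qquad D^\pm(s,t)=\frac{d^\pm(T_i+s_i[s,t])}{P_i}.$$

With $q=q_i$, we get $E^\pm(s,t)=e^\pm(T_i+s_i[s,t])/P_i$. Since $g$ is Lipschitz,

$$|D^--(t-s)^2|\lesssim s_iq_i,\qquad|D^+-D^-|\lesssim s_i,\qquad s_iq_i^2\lesssim\varepsilon^{13/5}.$$

By the strong Markov property, Lemma A.4 applies conditionally on the past. It provides the points of the block, its endpoint $T_{i+1}\le T_i+s_iq_i$, and a variable $X_i$. The variable $X_i'=\frac56X_iQ_i/q_i$ is $O(\sqrt\lambda)$ and has conditional mean at most $-2c$, where $c>0$ is independent of $\varepsilon$.

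*The next parameter.* Start with $Q_0=\bar Q_0=\varepsilon n^{1/13}$. Put $\bar Q_{i+1}=\bar Q_i$ if $T_{i+1}\le\rho$, and $\bar Q_{i+1}=\max(\bar Q_i-c,C_1\lambda^3)$ otherwise. Define

$$Q_{i+1}=\min\big\{2\bar Q_{i+1},\ \max(Q_i+X_i',\bar Q_{i+1})\big\}.$$

Azuma's inequality gives, for $l<i$,

$$\mathbb P\Big(\sum_{j=l}^{i-1}(X_j'+c)\ge u\Big)\le\exp\Big(-\frac{(u+c(i-l))^2}{C\lambda(i-l)}\Big)\le\exp\Big(-\frac{4cu}{C\lambda}\Big).$$

With probability at least $1-n^{-4}$, all these sums are therefore at most $C\lambda^2$. Even before the minimum is taken, we have

$$Q_{i+1}-\bar Q_{i+1}\le\max(Q_i-\bar Q_i+X_i'+c,\,0).$$

Iterating bounds this excess by $C\lambda^2<\bar Q_{i+1}$. The cap $2\bar Q_{i+1}$ is thus never active, and

$$Q_{i+1}\ge Q_i+X_i'\ge Q_i(1+X_i/q_i)^{5/6},\qquad\text{so}\qquad P_{i+1}\ge P_i(1+X_i/q_i).$$

*The barrier conditions.* With probability at least $1-n^{-5}$, the relations of Lemma A.4 hold in every block. At each interior point of block $i$ and at its right endpoint, $e^-$ then exceeds $e^+$ by at least

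$$\gamma P_i/q_i^2\sim q_i/(ns_i^3)\ge\lambda^3/(ns_i^3).$$

Neighbouring gaps are comparable, so (15) follows. All gaps are at least of order $(\lambda^9/n)^{1/5}\gg\lambda n^{-1/5}$.

Blocks starting in $[0,\rho]$ have gaps of order $n^{-2/13}$, which gives the stated count. They end before $\rho+o(1)$. After at most $\bar Q_0/c+1$ further blocks, $\bar Q_i=C_1\lambda^3$. These blocks have total length $O(\varepsilon^{13/5})$, which is at most $(1-\rho)/4$ for small $\varepsilon$. All later gaps are $O((\lambda^9/n)^{1/5})=o(1/\bar m)$. Hence $a_{\bar m}\le(1+\rho)/2$. ∎

## A.4 From Barriers to Local Minima

**Lemma A.6.** *Let $2\le m\le\bar m$, and let $(a_r)$ be a barrier or the zero sequence. On $\mathcal G$, there is a strict local minimum with $m$ pieces and*

$$b_r>a_r,\qquad w_r>0,\qquad h_r\gtrsim1/m.$$

*For the zero sequence, it also satisfies $h_r\lesssim1/m$.*

*Proof.* Let $\mathcal C$ be the set of convex piecewise affine functions on $[0,1]$ with at most $m$ pieces, whose $r$-th actual breakpoint is at least $a_r$ for every $r$. The constraints $b_r\ge a_r$ are preserved if we delete a breakpoint, merge two neighbouring breakpoints into a point between them, or add a breakpoint in $[a_{\bar m},1]$.

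*Step 1: A bounded minimizer.* On $[0,x_2]$ and $[x_{n-1},1]$, replace a member of $\mathcal C$ by the secant through the two samples there. This preserves its sample values and membership in $\mathcal C$. Afterwards, the sample values control all slopes. By compactness, the loss has a minimizer $f_\theta$ over $\mathcal C$ with all breakpoints in $[x_2,x_{n-1}]$.

We list only its actual breakpoints, so $w_r>0$ and (3) holds. Call $r$ a *contact* if $b_r=a_r$. The one-sided derivatives in $b_r$ allow us to take $\nu_r\ge0$ at contacts and $\nu_r=0$ elsewhere.

We check that $\|f_\theta\|_\infty\lesssim\lambda$. By (3), $\langle f_\theta,f_\theta\rangle\le\langle y,y\rangle\lesssim\lambda^2$. Every interval of length $1/8$ therefore contains a sample with $|f_\theta|\lesssim\lambda$. Convexity then gives $f_\theta\ge-C\lambda$ on $[0,1]$.

If $[b,1]$ is the last piece, put $\phi=(x-b)_+/(1-b)$. Then $f_\theta+C\lambda\ge(f_\theta(1)+C\lambda)\phi$, and (3) yields

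$$(f_\theta(1)+C\lambda)\langle\phi,\phi\rangle\le\langle y+C\lambda,\phi\rangle\lesssim\lambda\langle\phi,\phi\rangle.$$

The last step uses $b\le x_{n-1}$. Thus $f_\theta(1)\lesssim\lambda$, and likewise $f_\theta(0)\lesssim\lambda$. Convexity completes the bound, so Lemma A.1 applies. All slopes are $O(\lambda n)$.

*Step 2: A contact requires a short interval.* The zero sequence has no contacts. For a barrier, let $r$ be a contact and put $k=\min(k_r,k_{r+1})$. Then $I_{r+1}\supset[a_r,a_{r+1}]$ and $I_r\subset[a_{r-1},a_r]$.

All $\nu_s$ are nonnegative. Hence (8) on $I_{r+1}$, Lemma A.2 and (15) give

$$e(b_r)\ge e^+([a_{r-1},a_r])+\frac{\lambda^2}{2nk^3}>0.\tag{20}$$

Positivity follows from $N(k_r)=o(k_r^2)$. On the other hand, (8) on $I_r$ gives

$$e(b_r)\le e^+(I_r)-\frac{4\nu_r}{h_r}+\frac{C\lambda}{nh_r}.\tag{21}$$

If $h_r\ge k_r/2$, these inequalities contradict the second bound of Lemma A.2. If $n^{-1/5}\le h_r<k_r/2$, they contradict its first bound, since $N(h_r)=o(k_r^2)$. Thus

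$$h_r<n^{-1/5}<h_{r+1}\qquad\text{at every contact.}\tag{22}$$

At a contact we now have $h_r^2\le N(h_r)$, so (20) and (21) give $\nu_r\lesssim h_rN(h_r)\le h_{r+1}N(h_{r+1})$. Consequently (9) holds on every interval.

*Step 3: Inserting a breakpoint.* Let $x^*$ be the midpoint of a longest subinterval of $[a_{\bar m},1]$ without interior breakpoints, and let $2d$ be its length. Then $d\gtrsim1/m$, so $d^5\gtrsim\lambda^{10}/n$.

Let $I$ be the piece containing $x^*$. Denote its length by $h$, and the distances from $x^*$ to its ends by $d_1,d_2\ge d$. Let $\phi$ be the hat function supported on $I$ with apex $\phi(x^*)=1$.

By orthogonality, $f-\Pi_If$ has a second primitive $F$ with double zeros at both ends of $I$. Since $F''''=g$, the Hermite remainder formula gives $F(x^*)=g(\zeta)d_1^2d_2^2/24$ for some $\zeta\in I$. Using (6), (9) and $N(h)=o(d^2)$, we obtain

$$\langle\kappa,\phi\rangle=-\Big(\frac1{d_1}+\frac1{d_2}\Big)F(x^*)+O(hN(h))\le-ch^2d.$$

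Also $\langle\phi,\phi\rangle\lesssim h$. The loss of $f_\theta-\alpha\phi$ therefore decreases strictly up to some $\alpha^*>0$, by a total of at least $cd^5$.

This variation creates a convex breakpoint at $x^*$ and lowers the weights at the ends of $I$. If one of those weights first reached zero at some $\alpha\le\alpha^*$, we would obtain a member of $\mathcal C$ with smaller loss. Hence $f^*=f_\theta-\alpha^*\phi$ is convex, with exactly one more breakpoint than $f_\theta$. By minimality, $f_\theta$ has exactly $m$ pieces.

*Step 4: Deleting a shortest piece.* Let $I_r$ be a shortest piece of $f_\theta$, with length $s$. We show that $s\gtrsim d$. This is clear if $I_r=I$, so assume otherwise.

Let $I_{r'}$ be a neighbour of $I_r$, and let $\pi_r,\pi_{r'}$ be the corresponding lines of $f_\theta$. Write $f^*$ as the maximum of its lines and delete $\pi_r$. The result $f^*-\psi$ lies in $\mathcal C$. The function $\psi$ is supported on $I_r$, where it has at most two affine pieces and satisfies

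$$0\le\psi\le\pi_r-\pi_{r'}.$$

This also holds if $I_{r'}=I$, because Step 3 only raises the extension of the adjacent line into $I_r$. Since $f^*=f_\theta$ on $I_r$, the deletion changes the loss by $\langle\kappa,\psi\rangle+\frac12\langle\psi,\psi\rangle$.

If $s<\lambda/n$, then $\psi\lesssim\lambda^2$ and $I_r$ contains $O(\lambda)$ samples. The change is $O(\lambda^5/n)$.

If $s\ge\lambda/n$, apply (9) at the common endpoint of $I_r$ and $I_{r'}$. Since $h_{r'}\ge s$, it gives $h_{r'}^2\lesssim s^2+N(s)$. The line $\pi_{r'}$ is extrapolated over at most the length of its own piece. So by (9), both lines are within $O(s^2+N(s))$ of $f$ on $I_r$. With (6), the change in loss is at most

$$Cs(s^2+N(s))^2\lesssim s^5+\lambda/n.$$

In both cases, minimality of $f_\theta$ gives $d^5\lesssim s^5+\lambda^5/n$. Therefore $s\gtrsim d\gtrsim1/m$. For the zero sequence, $2d=\max h_r$, so all $h_r\sim1/m$.

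*Step 5: No constraint is active.* Since $1/m\gg n^{-1/5}$, Step 4 and (22) exclude contacts. All nearby networks with $m$ pieces belong to $\mathcal C$, so $\theta$ is a local minimum.

For strictness, use the $m$ lines as local coordinates. Each sample value is locally the value of one line, or the maximum of two lines that agree there. Its change $\delta_v$ under a small perturbation $v$ is thus positively homogeneous in $v$. The loss changes by

$$-\langle\kappa,\delta_v\rangle+\tfrac12\langle\delta_v,\delta_v\rangle.$$

The first term is nonnegative by local minimality. The second is positive for $v\ne0$, because each piece has at least two interior samples. ∎

*Proof of Theorem 3.2.* Apply Lemma A.6 to the barrier of Lemma A.5. The same barrier serves all $m\le\bar m$, and $b_r\le\rho$ implies $a_r\le\rho$. ∎

*Proof of Theorem 3.3.* The event $\mathcal G$ and the events of Lemmas A.3 and A.5 hold together with probability at least $1-3n^{-3}$. The minima of Lemma A.6 are separated.

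For the zero sequence, (9) bounds the error by $C(m^{-2}+N(1/m))\lesssim m^{-2}$. Together with (2), this determines the infimum. Theorem 3.1 bounds the supremum from above. Finally, Theorem 3.2 with $\rho=1/2$ gives a minimum with $O(\min(m,n^{2/13}))$ pieces on $[0,\frac12]$. By (2), its error is at least of order $m^{-2}+n^{-4/13}$. ∎

# B Technical Supplements

## B.1 Results from Probability

**Strong approximation** (Komlós et al., 1976). I.i.d. variables with mean zero, variance one and an exponential moment can be realized together with a Brownian motion $\tilde W$ so that, for $u\ge0$,

$$\mathbb P\Big(\max_{j\le n}\Big|\sum_{i\le j}\xi_i-\tilde W(j)\Big|>C\log n+u\Big)\le Ce^{-cu}.$$

We use $W(x)=\tilde W(nx)/\sqrt n$.

**Gaussian suprema** (Dudley and Borell–TIS; see Adler & Taylor, 2007). Let $(G_t)$ be a centered Gaussian process with continuous paths on a compact set, and let $\mathbb EG_t^2\le v$. Let $\mathcal N(u)$ be its covering number in the metric $\|G_t-G_{t'}\|_{L_2}$. Then

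$$\mathbb E\sup G\le C\int_0^{2\sqrt v}\sqrt{\log\mathcal N(u)}\,du,\qquad\mathbb P(\sup G>\mathbb E\sup G+u)\le e^{-u^2/(2v)}.$$

**Time change** (Dambis–Dubins–Schwarz; see Revuz & Yor, 1999, Chapter V). On an enlarged probability space, a continuous martingale starting at zero is a Brownian motion evaluated at the martingale's quadratic variation. This Brownian motion is independent of the initial $\sigma$-field. In particular, if the quadratic variation is at most $v$, the maximal absolute value exceeds $u$ with probability at most $2e^{-u^2/(2v)}$.

## B.2 Covering the Grids

The following is a discrete version of the classical entropy bound for functions of smoothness $3/2$.

**Lemma B.1.** *Fix $M$ and $0<\eta\le1$. The sequences in $\mathcal T(L,A)$ with $M$ increments can be divided into at most*

$$\exp\big(C_\Lambda[\log(n/\eta)+L(H/\eta)^{2/3}]\big)$$

*classes of $\ell_1$ diameter at most $C_\Lambda L\eta$.*

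*Proof.* Let $l=\lceil(\eta/H)^{2/3}\rceil\le\lceil q\rceil$ and $R=\lfloor M/l\rfloor\le\Lambda L/l$. Classify $t$ by the integers $\lfloor t_r/\eta\rfloor$ at the nodes $r=0,l,\dots,Rl,M$.

Between two consecutive nodes, the $\ell_1$ distance from $t$ to its linear interpolant is at most $\sum_{i,i'}|k_i-k_{i'}|$, summed over the increments between those nodes. By (12), the total distance is at most $2LH(l-1)^{3/2}\le2L\eta$. Interpolants of sequences in one class differ by at most $\eta$ at each index. This proves the diameter bound.

The first two recorded integers and the last have at most $2n/\eta$ values each. The rest are determined by at most $R$ second differences. Since

$$t_{(i+1)l}-2t_{il}+t_{(i-1)l}=\sum_{r=(i-1)l+1}^{il}(k_{r+l}-k_r),$$

their absolute values sum to at most $V=\lfloor LH\sqrt l/\eta\rfloor+2R$. There are at most $2^R\binom{R+V}R$ such integer vectors.

If $\eta\ge H$, both $R$ and $V$ are at most $C_\Lambda L(H/\eta)^{2/3}$, which gives the claim. If $\eta<H$, then $l=1$, and the logarithm of the count is at most $C_\Lambda L\log(2H/\eta)\le C_\Lambda L(H/\eta)^{2/3}$. ∎
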